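\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem*{que*}{Question}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\St}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Port Stabilization of Lumped Active Networks\\ with Few Negative Resistors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakshi, Sule and Baghini characterized the networks which stabilize a given lumped linear time invariant multi-port when connected at its ports. Their compensators are arbitrary active networks. This paper asks how many active elements a compensator must contain, when stability is required at the terminals of these elements as well as at the ports. Every nonreciprocal $n$-port, whatever its size and degree, can be stabilized with any prescribed decay rate by positive resistors, inductors and capacitors together with a single negative resistor. The same holds for a reciprocal $n$-port if one gyrator is added. Without gyrators, but with ideal transformers, $r\ge1$ negative elements suffice for a reciprocal $n$-port if and only if, for some regular passive load, the Cauchy index of the loaded network has modulus at most $r$ on every interval of the positive real axis. The number needed can equal the degree of the network. Every reciprocal stabilizer of a reciprocal $n$-port can be built with at most $2n$ negative resistors more than the minimum, and $2n$ cannot be lowered. We do not decide when a purely passive compensator suffices.
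\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} active network can oscillate under every passive termination. Its compensator must then be active too. Each active element of the compensator needs a supply, adds noise, and may excite an unstable mode which is invisible at the ports. A designer therefore wants to know how few such elements will do, and what passive circuit has to surround them. The port matrix of a compensator does not display this information. We study the following question.

\begin{que*}
\emph{Given a lumped linear time invariant $n$-port and a number $r$, can the $n$-port be stabilized by a passive circuit in which $r$ negative elements are embedded?}
\end{que*}

\subsection{Stabilization problem with a limit on active elements}
Stabilization by port connection was formulated by Bakshi, Sule and Baghini \cite{bsb}. They assume that the network and the compensator have hybrid matrices which are proper with proper inverses. Their main theorem \cite[Theorem 3]{bsb} says that the interconnection is bounded source bounded response (BSBR) stable, and stays so under small perturbations, exactly when coprime fractions of the two matrices satisfy a Bezout identity. All stabilizers then follow from a free stable parameter, as in feedback theory \cite{vids}. The sequel \cite{bsb2} optimizes robustness over this parameter. Neither paper restricts the elements of the compensator.

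Synthesis theory realizes a compensator once its matrix has been chosen. Carlin and Youla \cite{cy} realize any real rational $n\times n$ immittance with lossless elements, gyrators and transformers among them, and at most $n$ positive and $n$ negative resistors. Mackay \cite{mackay} realizes any scalar rational function without gyrators or transformers. His circuits use a number of signed elements which grows with the degree, and he leaves their internal stability open. Reciprocal controllers for reciprocal systems are studied in \cite{hrw,pates}, from the viewpoints of static pole assignment and optimal control.

Here the compensator and its circuit are chosen together. We make no assumption on hybrid matrices, and we strengthen the result of \cite{bsb} as follows.
\begin{enumerate}
\item For every nonreciprocal $n$-port, the Bezout identity has a solution built from positive resistors, inductors and capacitors and \emph{one} negative resistor, with any prescribed decay rate (Theorem \ref{thm:one}). For a reciprocal $n$-port one gyrator is added (Corollary \ref{cor:gyr}). In general the negative resistor cannot be omitted.
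\item For a reciprocal $n$-port and each $r\ge1$, a condition on the positive real axis is necessary and sufficient for stabilization with $r$ negative elements and no gyrator (Theorem \ref{thm:rec}). Transformers are allowed here. Among reciprocal $n$-ports of degree $\delta$, the largest number needed is exactly $\delta$ (Corollary \ref{cor:degree}).
\item The whole family of reciprocal stabilizers of a reciprocal $n$-port is realized without gyrators, using $2n$ negative resistors more than the minimum. The excess $2n$ is best possible (Theorem \ref{thm:all}).
\end{enumerate}
To our knowledge these statements are new. They do not separate the networks needing one negative element from those needing none, and they give no bound on component tolerances.

Several tools are borrowed. Separating modes by a generic constant feedback, so that one loop can reach them all, goes back to Brasch and Pearson \cite{bp} and Davison and Wang \cite{dw}. We need a version for symmetric feedback which also controls the directions of the residues. Cauchy indices \cite{ba} are an established way of counting inductors and capacitors in reciprocal networks \cite{hughes}; here they count active elements. We also use the parity interlacing theorem \cite{ybl}, Bott--Duffin synthesis \cite{bd}, and the classical devices of bridge cancellation and predistortion.

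\subsection{Background on networks, passivity and coprime representation}
\label{sec:back}
Let $\HH$ be the closed right half plane together with $\infty$, and let $\St$ be the ring of real rational functions without poles in $\HH$. It is a principal ideal domain \cite{vids}. Matrices over $\St$ are called stable. A square stable matrix is \emph{unimodular} if its determinant has no zero in $\HH$. This property survives perturbations which are uniformly small on $\HH$.

An \emph{$n$-port} $\cN$ is described by
\begin{equation}
v=D\xi,\qquad i=N\xi ,
\end{equation}
where $v,i$ are the port voltages and currents, $D,N\in\St^{n\times n}$, and the stacked matrix $\col(D,N)$ has rank $n$ throughout $\HH$. The pair is determined by its column space over $\mathbb{R}(s)$ up to a unimodular right factor. Neither $D$ nor $N$ has to be invertible. Modes hidden inside $\cN$ are not part of the model. The network is \emph{reciprocal} if $D^TN=N^TD$.

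By \cite{forney} the column space has a \emph{minimal basis} $\col(\bar D,\bar N)$. This is a real polynomial matrix of rank $n$ at every $s\in\CC$, whose matrix of leading column coefficients also has rank $n$. The sum $\delta$ of its column degrees $\delta_k$ is the \emph{degree} of $\cN$. Dividing column $k$ by $(s+1)^{\delta_k}$ gives a pair $D,N$ as above.

An $n$-port $\cC$ \emph{stabilizes} $\cN$ if at no point of $\HH$ is there a nonzero $(v,i)$ admitted by $\cN$ with $(v,-i)$ admitted by $\cC$. If $\cC$ has the left coprime equations $N_cv=D_ci_c$, this means that
\begin{equation}\label{eq:delta}
\Delta=N_cD+D_cN\quad\text{is unimodular.}
\end{equation}
After scaling to $\Delta=I$ this is the condition of \cite[Theorem 3]{bsb}. It covers both connections used there: with the sources at zero, a series connection is a parallel connection with the polarity of the compensator port reversed. As in \cite{bsb2}, connections are assumed to respect the port conditions.

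A multi-port is \emph{passive} if its equations are $(I-\Sigma)v=(I+\Sigma)i$ with $\Sigma$ stable and $\|\Sigma\|\le1$ on $\HH$. These are exactly the port descriptions of circuits of positive resistors, inductors and capacitors, ideal transformers and gyrators. Those obtainable without gyrators are exactly the ones with $\Sigma=\Sigma^T$ \cite{av}. A stable matrix $\cY$ with $\cY+\cY^*>0$ on $\HH$ is called \emph{strictly passive}. It is unimodular, and it is the admittance of a passive multi-port.

A \emph{negative element} is a negative resistor, inductor or capacitor. A \emph{circuit with $r$ negative elements} is a passive $(n+r)$-port, called the embedding, whose last $r$ ports are closed by such elements. It is \emph{gyrator-free} if the embedding is reciprocal. The circuit \emph{stabilizes} $\cN$ if the embedding stabilizes the $(n+r)$-port formed by $\cN$ and the $r$ elements side by side. Thus \eqref{eq:delta} is imposed at the terminals of the active elements too.

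Such a circuit obeys $n+r$ linear equations over $\St$ in $v$, $i_c$ and $r$ internal variables. If it stabilizes some network, then at each point of $\HH$ these equations have full row rank, and a solution with $v=i_c=0$ is zero. Their solutions therefore project isomorphically onto an $n$-port $\cC$. We say that the circuit \emph{realizes} $\cC$. It stabilizes precisely the networks which $\cC$ stabilizes.

Section II treats a single port, where the obstruction caused by reciprocity first appears. Section III contains the multi-port results. Section IV works out a two-port circuit, and Section V concludes.

\section{Stabilization in single port networks}
Let $n=1$, and fix a strictly passive admittance $A$ and a number $g>0$. Connect $\cN$ to the first port of the reciprocal two-port with admittance
\begin{equation}\label{eq:twoport}
\begin{bmatrix}A&\epsilon\\ \epsilon&g+\epsilon^2e\end{bmatrix},\qquad e\in\St ,
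\end{equation}
and close the second port by the conductance $-g$. Whatever $e$ is, \eqref{eq:twoport} is strictly passive for small $\epsilon>0$. The determinant of the interconnection is $\epsilon^2\big(e(N+AD)-D\big)$. Passivity has thus dropped out, and an algebraic problem remains.

\begin{problem}[Single port stabilization]
\emph{Given coprime $a,d\in\St$, find $e\in\St$ such that $ed-a$ is a unit of $\St$.}
\end{problem}

With $f=a/d$, the requirement is that $e-f$ have no zero in $\HH$. The next lemma restates the parity interlacing theorem in the form we need.

\begin{lem}\label{lem:scalar}
Let $f=a/d$ be proper, with only simple poles in $\HH$. Then $e$ exists if and only if the residues of $f$ at its successive poles in $[0,\infty)$ alternate in sign.
\end{lem}
\begin{proof}
By \cite{ybl,vids}, $e$ exists if and only if $a$ has the same sign at all zeros of $d$ in $[0,\infty]$. These zeros are finite and simple, so the signs of $d'$ at them alternate. The residue of $f$ at such a zero $p$ is $a(p)/d'(p)$.
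\end{proof}

Hence one negative resistor suffices when the loaded impedance $D/(N+AD)$ satisfies the condition of the lemma. Changing the off-diagonal entries of \eqref{eq:twoport} to $\epsilon b$, with $b\in\St$, multiplies the residue at $p$ by $b(p)^2$. This cannot repair a wrong sign. With several ports the square becomes a product of two linear forms, and the outcome depends on whether these forms are proportional.

\section{Multi-port stabilization with a given number of negative elements}

\begin{problem}[Multi-port stabilization]
\emph{Given an $n$-port $\cN$, find the least number $\nu(\cN)$ of negative elements in a gyrator-free circuit which stabilizes it.}
\end{problem}

\subsection{Fractional representation of the interconnection}
A \emph{passive load} is a symmetric strictly passive matrix $A\in\St^{n\times n}$. Put
\[
M=N+AD,\qquad d_A=\det M,\qquad W_A=DM^{-1},
\]
the last when $d_A\not\equiv0$. Then $W_A$ is the impedance of $\cN$ in parallel with $A$. For $B\in\St^{n\times r}$ and $E=E^T\in\St^{r\times r}$ let
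\begin{equation}\label{eq:M}
\cM=\begin{bmatrix}N+AD&B\\ B^TD&E\end{bmatrix},
\qquad\text{so that}\quad \det\cM=d_A\det(E-B^TW_AB).
\end{equation}
We call $(A,B,E)$ a \emph{solution of size $r$} if $\cM$ is unimodular. Empty blocks, with $r=0$, are allowed.

\begin{lem}\label{lem:normal}
A gyrator-free circuit with $r$ negative elements stabilizing $\cN$ exists if and only if there is a solution of size $r$. Given a solution and $g>0$, all the elements can be taken to be conductances $-g$, and the circuit realizes the $n$-port
\begin{equation}\label{eq:comp}
i_c=Av+Bw,\qquad 0=B^Tv+Ew .
\end{equation}
\end{lem}
\begin{proof}
Given a solution, take the embedding with admittance
\begin{equation}\label{eq:embed}
\cY=\begin{bmatrix}A&\epsilon B\\ \epsilon B^T&gI+\epsilon^2E\end{bmatrix}.
\end{equation}
It is symmetric, and it is strictly passive for small $\epsilon>0$ because $\HH$ is compact. The matrix \eqref{eq:delta} of the $(n+r)$-port connection is
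\[
\cY\diag(D,I)+\diag(N,-gI)=\diag(I,\epsilon I)\,\cM\,\diag(I,\epsilon I),
\]
which is unimodular. Equations \eqref{eq:comp} hold with $w$ equal to $\epsilon$ times the voltages across the negative resistors.

Conversely, let an embedding with symmetric scattering matrix $\Sigma$ be given. Let the elements have coprime fractions collected in diagonal matrices $D_0,N_0$. Then
\[
\Delta=(I-\Sigma)\diag(D,D_0)+(I+\Sigma)\diag(N,N_0)
\]
is unimodular. Replace $\Sigma$ by $(1-t)\Sigma$, and compose $D_0,N_0$ with $s\mapsto(s+t)/(1+ts)$. For small $t>0$ the changes are uniformly small on $\HH$, so $\Delta$ stays unimodular. The substitution maps $\HH$ into the open right half plane, where the admittances of the elements have no poles. Hence the new $D_0$ is unimodular. For the new $\Sigma$, the matrix $\cY=(I+\Sigma)^{-1}(I-\Sigma)$ is symmetric and strictly passive. Now $(I+\Sigma)^{-1}\Delta\diag(I,D_0^{-1})$ is unimodular, and it equals $\cM$ with
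\[
A=\cY_{11},\qquad B=\cY_{12},\qquad E=\cY_{22}+N_0D_0^{-1}. \qedhere
\]
\end{proof}

\begin{remark}
The converse used only that each element has a rational admittance without poles in the open right half plane. The lower bounds below therefore hold for all active one-ports of that kind.
\end{remark}

\subsection{Generic resistive loads}

\begin{lem}\label{lem:generic}
Let $Z\subset\CC$ be finite. For a real symmetric matrix $G$ put
\[
\bar M=\bar N+G\bar D,\qquad \bar d=\det\bar M,\qquad P=\bar D\adj\bar M .
\]
The following hold for all $G$ in an open dense set.
\begin{enumerate}
\item[(a)] $\bar d$ has degree $\delta$ and no root in $Z$.
\item[(b)] Each root $p$ of $\bar d$ is simple, and $P(p)=u\eta^T$ with nonzero vectors $u,\eta$.
\item[(c)] If $\cN$ is nonreciprocal, then $u$ and $\eta$ are linearly independent at each root.
\end{enumerate}
\end{lem}
\begin{proof}
Work in the space of complex symmetric matrices, of dimension $m=n(n+1)/2$. It suffices to show that the exceptional $G$ lie in a proper algebraic subset, since the real points of such a subset are closed and nowhere dense among real symmetric matrices. Consider
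\begin{equation}\label{eq:inc}
\bar N(s)\xi+G\bar D(s)\xi=0,\qquad \xi\ne0 .
\end{equation}
By the rank condition, every solution has $\bar D(s)\xi\neq0$. For any $v\ne0$ the map $G\mapsto Gv$ is onto $\CC^n$. So for fixed $s,\xi$ with $\bar D(s)\xi\ne0$, the solutions $G$ form an affine space of dimension $m-n$.

Fix $s$. The pairs $([\xi],G)$ satisfying \eqref{eq:inc}, with $[\xi]\in\mathbb{P}^{n-1}$, form a variety of dimension at most $(n-1)+(m-n)<m$. Hence $\bar d(s)\ne0$ for generic $G$. The same count, applied to the leading column coefficients, shows that the coefficient of $s^\delta$ in $\bar d$ is generically nonzero. This proves (a).

Now let $s$ vary. If $\bar D\equiv0$ there are no roots. Otherwise the solutions $(s,[\xi],G)$ form a smooth variety $X$ of dimension $m$, an affine bundle over the irreducible variety
\[
U=\{(s,[\xi])\in\CC\times\mathbb{P}^{n-1}:\bar D(s)\xi\ne0\}.
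\]
By the algebraic form of Sard's theorem, the critical values of the projection $(s,[\xi],G)\mapsto G$ on $X$ lie in a proper algebraic subset. Let $G$ be a regular value and $(p,[\xi],G)\in X$. Then the linearized equation
\[
\bar M(p)\dot\xi+\dot s\,\bar M'(p)\xi=-\dot G\bar D(p)\xi
\]
is solvable for every symmetric $\dot G$, and its right side fills $\CC^n$. Thus $\bar M(p)$ has rank $n-1$ and $\bar M'(p)\xi$ is outside its range. It follows that $\adj\bar M(p)=\xi\eta^T$, where $\eta\ne0$ and $\bar M(p)^T\eta=0$, and that $\bar d'(p)=\eta^T\bar M'(p)\xi\ne0$. This gives (b) with $u=\bar D(p)\xi$.

For (c), let $K=\bar D^T\bar N-\bar N^T\bar D$, which is not identically zero. As $G$ is symmetric, $K=\bar D^T\bar M-\bar M^T\bar D$, and so $K(p)\xi=-\bar M(p)^Tu$. If $u$ is a multiple of $\eta$, then $K(p)\xi=0$. The equation $K(s)\xi=0$ defines a proper closed subset of $U$. The part of $X$ above this subset has dimension less than $m$, and so has its projection.
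\end{proof}

\subsection{Stabilization of nonreciprocal networks}

\begin{thm}\label{thm:one}
Let $\cN$ be a nonreciprocal $n$-port of degree $\delta\geq1$. Let $g,\alpha>0$, and let $\phi$ be any real polynomial of degree $3\delta$ with all roots in $\re s<-\alpha$. Then $\cN$ is stabilized by a circuit consisting of one conductance $-g$ and $O(n^2+n\delta)$ positive resistors, inductors and capacitors, with these properties.
\begin{enumerate}
\item[(a)] Its admittance $Y_c$ is proper and symmetric, of McMillan degree at most $2\delta$, and $Y_c(\infty)>0$.
\item[(b)] The poles of the port functions of the interconnection are among the roots of $\phi$.
\item[(c)] The interconnection has no natural frequency in $\re s>-\alpha$, including those internal to the compensator.
\end{enumerate}
\end{thm}

By (a), every hybrid matrix of the compensator is proper with a proper inverse, as \cite{bsb} requires. The ports of the circuit share a terminal. It can therefore be wired directly to $\cN$ if the ports of $\cN$ share a datum or are mutually isolated.

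\begin{proof}
\emph{Step 1: the load.} Number the terminals $0,1,\dots,n$, with $v_0=0$. Put $c=g/(n+1)$. For positive conductances $g_{kl}$ define a positive definite matrix $G$ by
\begin{equation}\label{eq:G}
v^TGv=\sum_{0\le k<l\le n}g_{kl}(v_k-v_l)^2+2c\sum_{k=0}^n(v_k-\mu)^2,
\qquad \mu=\frac1{n+1}\sum_{k=0}^nv_k .
\end{equation}
The forms $(v_k-v_l)^2$ are a basis of the quadratic forms in $v_1,\dots,v_n$. So these matrices $G$ fill an open set, and we choose one which satisfies Lemma \ref{lem:generic}.

\emph{Step 2: interpolation.} At each root $p$ of $\bar d$ the vectors $u,\eta$ are independent. Choose $b_p$ with $u^Tb_p=1$ and $\eta^Tb_p=-\phi(p)$, taking real vectors at real roots and conjugate vectors at conjugate roots. Lagrange interpolation gives a real polynomial vector $b$ of degree less than $\delta$ with $b(p)=b_p$. Then $\phi+b^TPb$ vanishes at the $\delta$ simple roots of $\bar d$, so
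\begin{equation}\label{eq:e}
e=(\phi+b^TPb)/\bar d
\end{equation}
is a real polynomial. Since $\deg\bar d=\delta$, the matrix $W_G=P/\bar d$ is proper. Hence $\deg b^TPb\le3\delta-2$, and $\deg e=2\delta$. By \eqref{eq:e},
\begin{equation}\label{eq:phi}
\det\begin{bmatrix}\bar M&b\\ b^T\bar D&e\end{bmatrix}=e\bar d-b^TPb=\phi .
\end{equation}
Let $h=\prod_{j=1}^\delta(s+\lambda_j)$ with distinct $\lambda_j>\alpha$, and set $B=b/h$ and $E=e/h^2$. With $D,N$ obtained from the minimal basis, $\det\cM=\phi/\big(h^2(s+1)^\delta\big)$ is a unit. So $(G,B,E)$ is a solution of size one. The admittance of \eqref{eq:comp} is $Y_c=G-bb^T/e$. Its second term is strictly proper of rank at most one, which gives (a).

\emph{Step 3: the circuit.} We build the embedding \eqref{eq:embed} from two-terminal branches. Put $\beta_k=\epsilon B_k$ for $1\le k\le n$ and $\beta_0=-\sum_{k\ge1}\beta_k$. Add two nodes $a,a'$, which form port $n+1$, and connect the admittances
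\begin{equation}\label{eq:branches}
\begin{array}{ll}
g_{kl}\ \text{ between $k$ and $l$},\qquad & g/2+\epsilon^2E\ \text{ between $a$ and $a'$},\\[2pt]
c-\beta_k\ \text{ between $k$ and $a$},\qquad & c+\beta_k\ \text{ between $k$ and $a'$}.
\end{array}
\end{equation}
Write the potentials of $a,a'$ as $z+x/2$ and $z-x/2$. Since $\sum_{k=0}^n\beta_k=0$ and $(n+1)c=g$, the quadratic form of the nodal admittance matrix is
\[
\sum_{k<l}g_{kl}(v_k-v_l)^2+2c\sum_{k=0}^n(v_k-z)^2+2\epsilon x\,B^Tv+(g+\epsilon^2E)x^2 .
\]
No net external current enters the pair $a,a'$, so the derivative with respect to $z$ vanishes. This gives $z=\mu$. By \eqref{eq:G}, the resulting $(n+1)$-port admittance is \eqref{eq:embed} with $A=G$.

By partial fractions, each of the $2n+3$ branches meeting $a$ or $a'$ is a parallel connection of $\delta$ admittances $y_j$. Here $y_j$ is $c/\delta$ or $g/(2\delta)$, plus a proper function of size $O(\epsilon)$ and degree at most two whose only possible pole is $-\lambda_j$. Fix $\epsilon$ so small that $\re y_j>0$ on $\re s\ge-\alpha$ for all of them. Then $y_j(s-\alpha)$ is positive real.

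The Bott--Duffin theorem \cite{bd} realizes a positive real function with positive resistors, inductors and capacitors, whose number is bounded in terms of its degree. Apply it to $y_j(s-\alpha)$. Then put a resistance $\alpha L$ in series with each inductor $L$, and a conductance $\alpha C$ across each capacitor $C$. This replaces $s$ by $s+\alpha$, so the result realizes $y_j(s)$. The total number of elements is $O(n^2+n\delta)$. With $-g$ across $a,a'$, the circuit stabilizes $\cN$ as in Lemma \ref{lem:normal}.

\emph{Step 4: natural frequencies.} In the unknowns $\xi$ and $\epsilon x/h$, the equations of the interconnection have the polynomial matrix in \eqref{eq:phi}. Port sources enter them with polynomial coefficients, and the responses are entries of $\bar D\xi$ and $\bar N\xi$. This proves (b).

Let $\re s>-\alpha$. By \eqref{eq:phi}, an unforced solution at this $s$ has $\xi=0$ and $x=0$, hence $v=0$ and $z=0$. So every branch in \eqref{eq:branches} has zero voltage. Each branch is made of resistors and lossy reactances with admittances $C(s+\alpha)$ and $1/(L(s+\alpha))$. All of these are finite with positive real part. The branch absorbs no power, so all its internal voltages and currents vanish. This proves (c).
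\end{proof}

If $\delta=0$, the resistor network $G$ of Step 1 already stabilizes $\cN$, whether or not $\cN$ is reciprocal.

\begin{cor}\label{cor:gyr}
Every $n$-port can be stabilized, with any prescribed decay rate, by a circuit of positive resistors, inductors and capacitors, at most one negative resistor and at most one gyrator.
\end{cor}
\begin{proof}
Only reciprocal $\cN$ with $\delta\ge1$ remain. Place beside $\cN$ a gyrator, with admittance $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The two form a nonreciprocal $(n+2)$-port of degree $\delta$. Apply Theorem \ref{thm:one} to it, and count the gyrator as part of the embedding.
\end{proof}

\begin{remark}\label{rem:needed}
The negative resistor cannot be omitted in general. Suppose that $Y=ND^{-1}$ has a pole in the open right half plane, and is finite with $Y+Y^*>0$ on the imaginary axis and at $\infty$. If a passive network stabilized $\cN$, then scaling its scattering matrix would give a strictly passive stabilizing admittance $A$, possibly nonsymmetric. Matrices with positive definite Hermitian part are invertible and form a convex set. Hence $\det(Y+A)=\det(N+AD)/\det D$ has winding number zero along the axis. Its numerator then has as many right half plane zeros as $\det D$, a contradiction. For $n\ge2$ there are both reciprocal and nonreciprocal such $Y$, since adding a real constant skew matrix preserves the hypotheses.
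\end{remark}

\subsection{Stabilization of reciprocal networks without gyrators}
In the rest of this section $\cN$ is reciprocal. Then $M^TD$ and $W_A$ are symmetric. Call a passive load $A$ \emph{regular} if $d_A$ is nonzero at $0$ and $\infty$ and has only simple zeros in $\HH$. Any passive load becomes regular after adding a suitable, arbitrarily small, constant symmetric matrix. This follows from Lemma \ref{lem:generic} applied to the $n$-port $(D,N+AD)$, which also lets us keep the zeros off any given finite set.

Let $A$ be regular and let $p\in\HH$ be a zero of $d_A$. Then $\adj M(p)=\xi\eta^T\ne0$ with $M(p)\xi=0$, and coprimeness gives $D(p)\xi\ne0$. So $W_A$ has a simple pole at $p$, with a symmetric residue of rank one. At the positive real zeros $p_1<\dots<p_\ell$, write the residues as $\sigma_ju_ju_j^T$ with $u_j$ real and $\sigma_j=\pm1$. Define
\begin{equation}
\omega(A)=\max_{1\le k\le l\le\ell}|\sigma_k+\dots+\sigma_l| ,
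\end{equation}
and $\omega(A)=0$ if $\ell=0$. This is the largest modulus of the matrix Cauchy index \cite{ba} of $W_A$ over intervals of the positive real axis.

We write $\pi(F)$ for the number of positive eigenvalues of $F$, and record a standard fact.

\begin{lem}\label{lem:inertia}
Let $F$ be a real symmetric rational matrix with a simple pole at a real point $p$, with residue $R$ of rank $m$. If $\det F$ has a pole of order exactly $m$ at $p$, then $\pi(F(s))$ increases by the signature of $R$ as $s$ increases through $p$.
\end{lem}
\begin{proof}
After a constant congruence, $R=\diag(R_1,0)$ with $R_1$ invertible. Partition $F$ accordingly. The coefficient of $(s-p)^{-m}$ in $\det F$ is $\det R_1\det F_{22}(p)$. So $F_{22}$ is invertible near $p$, and its inertia there is constant. Its Schur complement is $R_1/(s-p)+O(1)$. This has the inertia of $-R_1$ to the left of $p$ and that of $R_1$ to the right.
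\end{proof}

\begin{lem}\label{lem:load}
Let $A$ be a regular passive load. If $(A,B,E)$ is a solution of size $r\ge0$, then $\omega(A)\le r$. Conversely, if $r\ge\max\{1,\omega(A)\}$, there is a solution $(A,B,E)$ of size $r$ with $B(\infty)=0$.
\end{lem}
\begin{proof}
Take a solution. If $r=0$ then $d_A$ is a unit and $\omega(A)=0$. Otherwise put $F=B^TW_AB-E$. By \eqref{eq:M}, $\det F$ is a unit divided by $d_A$. So $F$ is finite and invertible on $[0,\infty)$ away from the $p_j$, and $\det F$ has a simple pole at each $p_j$. The residue of $F$ there is $\sigma_jz_jz_j^T$ with $z_j=B(p_j)^Tu_j$. It is nonzero, because $\det F$ has a pole. By Lemma \ref{lem:inertia}, $\pi(F)$ changes by $\sigma_j$ at $p_j$, and it is constant in between. Since $0\le\pi(F)\le r$, every sum $\sigma_k+\dots+\sigma_l$ has modulus at most $r$.

For the converse, we distribute the poles of $W_A$ among $r$ single port problems. The partial sums $S_0=0$ and $S_j=\sigma_1+\dots+\sigma_j$ lie in $\{m,\dots,m+r\}$, where $m=\min_jS_j$. Give $p_j$ the label $\max\{S_{j-1},S_j\}-m\in\{1,\dots,r\}$. The points with label $k$ are the steps at which the sequence $S_j$ passes between $m+k-1$ and $m+k$. Successive passages have opposite directions, so the signs $\sigma_j$ alternate within each label. Give all nonreal zeros of $d_A$ in $\HH$ the label $1$.

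At each zero $p$ the residue $R_p$ of $W_A$ is nonzero and symmetric. Choose $b_p$ with $b_p^TR_pb_p\neq0$, taking $b_{p_j}=u_j$ and conjugate vectors at conjugate points. By interpolation there is a stable $B$ with $B(\infty)=0$ such that column $k$ of $B(p)$ is $b_p$ if $p$ has label $k$, and zero otherwise.

The residue of $B^TW_AB$ at $p$ is $B(p)^TR_pB(p)$. Hence the off-diagonal entries of $B^TW_AB$ are stable. The $k$th diagonal entry $f_k$ is proper. Its poles in $\HH$ are simple and are exactly the points with label $k$, and its residues at the real ones alternate in sign. Lemma \ref{lem:scalar} gives $e_k\in\St$ such that $e_k-f_k$ has no zero in $\HH$. Let $E$ have the diagonal entries $e_k$ and the off-diagonal entries of $B^TW_AB$. Then
\[
\det\cM=d_A\prod_{k=1}^r(e_k-f_k).
\]
Each zero of $d_A$ in $\HH$ is cancelled by a simple pole of exactly one factor, so $\det\cM$ is a unit.
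\end{proof}

\begin{thm}\label{thm:rec}
Let $\cN$ be a reciprocal $n$-port, $r\ge1$ and $g>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some gyrator-free circuit with at most $r$ negative elements stabilizes $\cN$.
\item[(b)] Some regular passive load has $\omega(A)\le r$.
\item[(c)] $\cN$ is stabilized by a gyrator-free circuit whose negative elements are $r$ conductances $-g$, and whose admittance is proper and positive definite at $\infty$.
\end{enumerate}
Let $\omega_*$ be the minimum of $\omega(A)$ over regular passive loads. Then $\nu(\cN)=\omega_*$ if $\omega_*\ge1$, and $\nu(\cN)\le1$ if $\omega_*=0$.
\end{thm}
\begin{proof}
Suppose a gyrator-free circuit with $r'\geq0$ negative elements stabilizes $\cN$. Lemma \ref{lem:normal} gives a solution of size $r'$. A small constant change makes its load regular and keeps $\cM$ unimodular. Lemma \ref{lem:load} then gives $\omega(A)\le r'$. So (a) implies (b), and $\omega_*\le\nu(\cN)$.

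Under (b), Lemma \ref{lem:load} gives a solution of size $r$ with $B(\infty)=0$, and Lemma \ref{lem:normal} turns it into a circuit. As $\cM(\infty)$ is invertible, so is $E(\infty)$. The admittance $A-BE^{-1}B^T$ is therefore proper, with value $A(\infty)>0$ at $\infty$. This is (c), which plainly implies (a). Taking $r=\max\{1,\omega_*\}$ gives the last assertion.
\end{proof}

\begin{remark}
The equivalence fails for $r=0$. The admittance $1+1/(s^2-2s+2)$ is positive on the real axis, so $\omega_*=0$. Its real part on the imaginary axis is at least $1/2$, so by Remark \ref{rem:needed} no passive network stabilizes it.
\end{remark}

We have no closed form for $\omega_*$ in general. However, a single load determines $\nu(\cN)$ up to an error independent of the degree.

\begin{cor}\label{cor:bounds}
For a reciprocal $n$-port, every regular passive load $A_1$ satisfies
\[
\omega(A_1)-2n\le\nu(\cN)\le\max\{1,\omega(A_1)\}.
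\]
If $\sup_\HH\|A_1\|$ is below a positive threshold depending on $\cN$, then $2n$ can be replaced by $n$.
\end{cor}
\begin{proof}
The upper bound is in Theorem \ref{thm:rec}. Take a solution $(A,B,E)$ of size $\nu(\cN)$. Taking a Schur complement in \eqref{eq:M} shows that
\[
\big(A_1,\ [\,B\ \ I\ \ I\,],\ \diag(E,-A^{-1},A_1^{-1})\big)
\]
is a solution of size $\nu(\cN)+2n$. If $A_1$ is small, then $A-A_1$ is unimodular. In that case
\[
\big(A_1,\ [\,B\ \ I\,],\ \diag(E,-(A-A_1)^{-1})\big)
\]
is a solution of size $\nu(\cN)+n$. Apply Lemma \ref{lem:load}.
\end{proof}

\begin{cor}\label{cor:degree}
A reciprocal $n$-port of degree $\delta$ has $\nu(\cN)\le\delta$. Equality holds if its admittance $Y$ is diagonal, with each diagonal entry of the form
\begin{equation}\label{eq:worst}
a_0+\sum_k\frac{a_k}{q_k-s},\qquad a_0,a_k>0,\quad 0<q_1<q_2<\cdots .
\end{equation}
So the bound is attained for every $n$ and $\delta$.
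\end{cor}
\begin{proof}
The case $\delta=0$ was noted above. For a constant regular load, $d_A$ has at most $\delta$ zeros in $\HH$. So $\omega(A)\le\delta$, and the bound follows.

For $Y$ as stated, $\delta$ is the total number of poles of its entries. Take a solution of size $\nu(\cN)$, and perturb it so that $A$ is regular and $d_A$ is nonzero at these poles. We have $Y+A=W_A^{-1}$ and $\det(Y+A)=d_A/\det D$. Follow $\pi(Y+A)=\pi(W_A)$ along the positive real axis. It equals $n$ at $0$ and at $\infty$. At a pole shared by $m$ entries it drops by $m$, by Lemma \ref{lem:inertia} applied to $Y+A$. At $p_j$ it changes by $\sigma_j$, by the same lemma applied to $W_A$. Hence $\sum_j\sigma_j=\delta$, and $\delta\le\omega(A)\le\nu(\cN)$.
\end{proof}

\subsection{Structure of all reciprocal stabilizing compensators}
The free parameter below is the usual one \cite{bsb,vids}, restricted to symmetric matrices. The new point is the circuit which carries it, and the number of negative resistors in that circuit.

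\begin{thm}\label{thm:all}
Let $\cN$ be a reciprocal $n$-port, and let $(A,B,E)$ be a solution of size $\nu(\cN)$. For $Q=Q^T\in\St^{n\times n}$ put
\[
B_Q=[\,B\ \ {-M}\ \ 0\,],\qquad
E_Q=\begin{bmatrix}E&-B^TD&0\\-D^TB&M^TD&I\\0&I&-Q\end{bmatrix}.
\]
Each $(A,B_Q,E_Q)$ is a solution, and the $n$-ports which these solutions define by \eqref{eq:comp} are exactly the reciprocal stabilizers of $\cN$. Thus each such stabilizer is realized by a stabilizing gyrator-free circuit with $\nu(\cN)+2n$ negative resistors. For no $n$ can $2n$ be replaced by a smaller number valid for all reciprocal $n$-ports.
\end{thm}
\begin{proof}
The matrix $E_Q$ is symmetric because $M^TD$ is. With internal variables $(w,\zeta,\rho)$, put $v'=v-D\zeta$ and $i'=i_c+N\zeta$. Equations \eqref{eq:comp} for $(A,B_Q,E_Q)$ then become
\begin{equation}\label{eq:Q}
i'=Av'+Bw,\qquad 0=B^Tv'+Ew,\qquad \rho=N^Tv'+D^Ti',\qquad \zeta=Q\rho .
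\end{equation}
Suppose $(v,i_c)=(D\xi,-N\xi)$ at some point of $\HH$. The first two equations give $\cM\col(\xi-\zeta,w)=0$, so $\xi=\zeta$ and $w=0$. Then $v'=i'=0$, so $\rho=0$ and $\xi=\zeta=0$. Hence $(A,B_Q,E_Q)$ is a solution.

By reciprocity and a dimension count, the kernel of $[\,N^T\ D^T\,]$ at each point of $\HH$ is the range of $\col(D,-N)$. So an $n$-port $v=V\rho$, $i_c=J\rho$ stabilizes $\cN$ if and only if $N^TV+D^TJ$ is unimodular. We may then normalize this matrix to $I$.

Let $V_0,J_0$ be the normalized pair for $(A,B,E)$, and write $w=X\rho$ for its internal variable. By \eqref{eq:comp}, $V_0^TJ_0=V_0^TAV_0-X^TEX$ is symmetric. Since $\col(D,-N)$ has a stable left inverse, the normalized pairs are exactly
\[
V=V_0+DQ,\qquad J=J_0-NQ,\qquad Q\text{ stable}.
\]
Expansion gives $V^TJ-J^TV=Q^T-Q$, so the reciprocal ones are those with $Q=Q^T$. The first three equations of \eqref{eq:Q} say that $(v',i')=(V_0\rho,J_0\rho)$. The fourth then gives $(v,i_c)=(V\rho,J\rho)$. This proves the parametrization, and Lemma \ref{lem:normal} gives the circuits.

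For sharpness, let $\cN$ have admittance $2I$, so that $\nu(\cN)=0$. Let $\cN'$ have admittance $yI$, where
\begin{equation}\label{eq:y}
y=1+\frac{9/2}{1-s}+\frac{3/2}{3-s}=\frac{s^2-10s+18}{(s-1)(s-3)} .
\end{equation}
By Corollary \ref{cor:degree}, $\nu(\cN')=2n$. Write $y=a/d$ with $a,d$ coprime in $\St$. The function
\[
\frac{d}{2d-a}=\frac{(s-1)(s-3)}{s^2+2s-12}
\]
is proper and has just one pole in $\HH$, which is simple. Lemma \ref{lem:scalar} gives $e\in\St$ such that $e(2d-a)-d$ is a unit. Consider the reciprocal $n$-port $V=eI$, $J=(1-2e)I$. It stabilizes $\cN$, as $2e+(1-2e)=1$. It stabilizes $\cN'$, as $ae+d(1-2e)$ is a unit. By Section \ref{sec:back}, a gyrator-free circuit which realizes it and stabilizes $\cN$ also stabilizes $\cN'$. Such a circuit has at least $2n$ negative elements.
\end{proof}

\section{Two-port stabilization example}
With $y$ as in \eqref{eq:y} and normalized units, consider the stage
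\[
Y=\begin{bmatrix}y&0\\ \gamma&1\end{bmatrix},
\]
where $\gamma$ is a forward transconductance. On the imaginary axis $\re y\ge1$. So for $|\gamma|<2$ no passive network stabilizes it, by Remark \ref{rem:needed}. For $\gamma=0$ the stage is reciprocal and $\nu=2$, by Corollary \ref{cor:degree}. For $0<|\gamma|<2$, Theorem \ref{thm:one} gives $\nu=1$.

Take $\gamma=1$ and $g=9/2$, so that $c=3/2$. In this example the resistors $g_{kl}$ can be left out, and $B,E$ of lower degree than in the general proof suffice. Equation \eqref{eq:G} gives
\[
G=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad
W_G=\begin{bmatrix}f&f/3\\0&1/3\end{bmatrix},\qquad
f=\frac{(s-1)(s-3)}{3(s-2)(s-4)} .
\]
The residues of $f$ at $2$ and $4$ are $1/6$ and $1/2$, which do not alternate. The one-way coupling allows us to reverse one sign. Choose
\[
B=\begin{bmatrix}1\\-15/(s+2)\end{bmatrix},\qquad
E=\frac{95s-110}{288(s+2)}+\frac{75}{(s+2)^2}.
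\]
Then
\[
B^TW_GB=\frac{s-3}{s+2}\,f+\frac{75}{(s+2)^2},\qquad
E-B^TW_GB=-\frac{(s+2)(s+4)}{288(s-2)(s-4)} .
\]
The only zeros of $d_G$ in $\HH$ are the simple zeros $2$ and $4$. So $\det\cM$ is a unit by \eqref{eq:M}. With $\epsilon=1/10$, the branch admittances \eqref{eq:branches} are as follows.
\[
\begin{array}{c|c|c}
\text{terminal}&\text{to }a&\text{to }a'\\ \hline
0&1.6-1.5/(s+2)&1.4+1.5/(s+2)\\
1&1.4&1.6\\
2&1.5+1.5/(s+2)&1.5-1.5/(s+2)
\end{array}
\]
Between $a$ and $a'$ lie the admittance $9/4+E/100$ and the conductance $-9/2$. On $\HH$ we have $|1.5/(s+2)|\le0.75$ and $|E|<20$. Hence all seven branches other than the negative resistor are strictly passive.

The design rests on a close cancellation. Adding $\epsilon^2/288$ to the conductance $-9/2$ puts a zero of the determinant at $\infty$. Stability is thus robust to sufficiently small perturbations, as in \cite{bsb}, but the margin here is narrow.

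\section{Conclusion}
Reciprocity governs how much activity is needed to stabilize a lumped multi-port. A nonreciprocal network needs at most one negative resistor in an RLC circuit without transformers. For a reciprocal network the same is true with one gyrator. Without gyrators, every count $r\ge1$ is characterized by the Cauchy indices of the passively loaded network, and the least count can be as large as the degree. A further $2n$ negative resistors give access to all reciprocal stabilizers. Two questions are not answered here: when a passive compensator suffices, and what stability margin can be reached with a given number of negative elements.

\end{document}
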